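# Learning Additive Partitions with Near-Optimal Query Complexity: With Application to Noisy Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods simplify a black-box function of $d$ covariates by splitting the covariates into $k$ groups and replacing the function with a sum of one term per group. We determine, up to logarithmic factors, how many evaluations are needed to find a grouping whose mean squared error is within $\varepsilon$ of the best. For every fixed $k\ge2$ and every fixed $\varepsilon\le 2^{-k}$, the answer is $d^{\lfloor k/2\rfloor}$. For fixed $k$, our algorithm runs in time polynomial in $d$ and $1/\varepsilon$. With two groups it reduces the known bound from $\tilde O(d^5)$ to $O(d\log d)$, and three groups cost no more in $d$. The method also minimizes any symmetric submodular function with values in $[0,1]$ to fixed accuracy, using an optimal $O(d)$ calls to an oracle whose adversarial error need not shrink with $d$. This answers a question of Bogdanov and Wang (2020).

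## 1. Introduction

A high-dimensional function is easier to estimate, optimize and explain when it is close to a sum of functions of disjoint groups of covariates. Such decompositions are used in Bayesian optimization (Kandasamy et al., 2015) and in reinforcement learning with many controls (Bogdanov and Wang, 2020). The groups are usually unknown and the decomposition is rarely exact. Each evaluation may require a run of a simulator, so the number of evaluations is often the main cost.

Bogdanov and Wang (2020) formalized the task as agnostic learning from queries. Under squared loss, they find a partition into two groups with excess risk $\varepsilon$ from $\tilde O(d^5/\varepsilon^2)$ evaluations. For $k$ groups they approximate the optimal risk within a factor $2-2/k$, in time polynomial in $d^k$. They reduce the problem to a minimum cut in a hypergraph whose cut values can only be estimated. In graphs, $\tilde O(d)$ exact cut values suffice to find a minimum cut (Rubinstein et al., 2018), and they ask whether comparable efficiency is possible with an approximate oracle. This paper answers that question and finds the optimal exponent of $d$ for every $k$.

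First, we attain excess risk $\varepsilon$ with $O(d^{\lfloor k/2\rfloor}\log d)$ evaluations for fixed $k$ and $\varepsilon$. The algorithm builds one hierarchical clustering of the covariates. Each merge is decided inside a window of $O(k^2/\varepsilon)$ clusters, and estimation errors do not accumulate across merges. We show that a near-optimal partition is obtained by detaching at most $k-1$ clusters of the hierarchy and grouping its few roots.

Second, we show that the exponent $\lfloor k/2\rfloor$ cannot be improved. This holds for Boolean functions on the uniform cube, even with unlimited computation.

Third, we extend the merging argument to all bounded symmetric submodular functions. They can be minimized over nontrivial sets with a linear number of inexact values, and the required accuracy of the oracle does not depend on $d$.

**Relation to the literature.** Three lines of work are closest. The first is symmetric submodular minimization. The algorithm of Queyranne (1998) uses $O(d^3)$ values, and its analyses under noise require an oracle error of order $\varepsilon/d$ (Narasimhan and Bilmes, 2004; Bogdanov and Wang, 2020). Axelrod et al. (2020) minimize bounded submodular functions with $\tilde O(d/\varepsilon^2)$ exact values, and Ito (2019) treats unbiased noise.

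The second is the $k$-cut problem. Chandrasekaran and Chekuri (2020) solve it in explicit hypergraphs in polynomial time for fixed $k$. Our Lemmas 3.3 and A.2 are noise-tolerant versions of their argument and of its extension by Beideman et al. (2022). We apply them only to instances whose size is independent of $d$. Sets with no cheap balanced cut come from parameterized algorithms (Kawarabayashi and Thorup, 2011; Chitnis et al., 2016), and Thorup (2008) describes $k$-cuts of graphs by a few edges of a tree.

The third is sensitivity analysis. The identity that lets us share evaluations is from Owen (2013). Separately, our lower bound combines the hidden periods of Simon (1997) with the compression method of Kleitman (1966). Rashtchian and Raynaud (2022) prove sharper forms of the counting bound that we use.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\bar A=[d]\setminus A$, and $A\triangle B$ for the symmetric difference. The union of a family of sets $\mathcal A$ is $\cup\mathcal A$. A $k$-partition has exactly $k$ nonempty groups, and $r=k-1$ throughout. Proofs are collected in Appendix A.

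## 2. Theoretical results

We work in the model of Bogdanov and Wang (2020).

**Assumption 1 (Query model).** The vector $x=(x_1,\dots,x_d)$ has independent coordinates and can be sampled. The real-valued function $F$ satisfies $E[F(x)^4]\le1$ and can be evaluated at any point.

**Definition 1 (Risk of a partition).** For $2\le k\le d$ and a $k$-partition $P=(P_1,\dots,P_k)$ of $[d]$, let
$$
R(P)=\min_{F_1,\dots,F_k}E\Big[\Big(F(x)-\sum_{j=1}^kF_j(x_{P_j})\Big)^2\Big],\qquad R_k^*=\min_PR(P).
$$

No smoothness, degree bound or closeness to an additive function is assumed.

**Theorem 2.1 (Upper bound).** *Let Assumption 1 hold and let $\varepsilon,\gamma\in(0,1)$. With probability at least $1-\gamma$, Algorithm 1 returns a $k$-partition $\hat P$ with $R(\hat P)\le R_k^*+\varepsilon$. It evaluates $F$ at most*
$$
\Big(d^{\lfloor k/2\rfloor}(k/\varepsilon)^{O(k)}+(k/\varepsilon)^{O(k^2)}\Big)\log(d/\gamma)
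$$
*times and runs in time $d^k(k/\varepsilon)^{O(k^2)}\log(d/\gamma)$.*

**Theorem 2.2 (Lower bound).** *Fix $k\ge2$ and let $x$ be uniform on $\{0,1\}^d$. Suppose that, for every $F:\{0,1\}^d\to\{-1,1\}$, an adaptive randomized algorithm makes at most $q$ evaluations and attains $R(\hat P)\le R_k^*+2^{-k}$ with probability at least $2/3$. Then, for some $c_k>0$ and all large $d$,*
$$
q\ge\begin{cases}c_k\,d^{\lfloor k/2\rfloor}&\text{if $k=2$ or $k$ is odd},\\ c_k\,(d/\log d)^{k/2}&\text{if $k\ge4$ is even}.\end{cases}
$$

The complexity is thus nearly linear for two or three groups, nearly quadratic for four or five, and so on. The same exponent governs the estimation of the optimal risk.

**Corollary 2.1 (Estimating the optimal risk).** *For fixed $k\ge2$ and fixed $0<\varepsilon\le2^{-k-1}$, estimating $R_k^*$ within $\varepsilon$ with probability $2/3$ takes $\tilde\Theta(d^{\lfloor k/2\rfloor})$ evaluations.*

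The analysis uses the orthogonal decomposition $F=\sum_{e\subseteq[d]}F_e$, which satisfies $E[F\mid x_A]=\sum_{e\subseteq A}F_e$ (Efron and Stein, 1981). Following Bogdanov and Wang (2020), view each nonempty $e$ as a hyperedge of weight $w_e=E[F_e^2]$. The total weight is at most one. Define
$$
g(A)=\sum_{\emptyset\ne e\subseteq A}w_e=\operatorname{Var}\big(E[F\mid x_A]\big).
$$
The best additive approximation keeps exactly the components that lie inside a group. Hence
$$
R(P)=g([d])-\sum_{j}g(P_j)\tag{2.1}
$$
is the weight of the hyperedges *cut* by $P$, meaning those that meet at least two groups.

For disjoint $A$ and $B$, the weight of the hyperedges meeting both is
$$
c(A,B)=g([d])-g(\bar A)-g(\bar B)+g(\bar A\cap\bar B).
$$
For fixed $U$, the map $A\mapsto c(A,U\setminus A)$ is a hypergraph cut function on $U$ and is therefore submodular. We write $f(A)=c(A,\bar A)$.

To estimate $g$, let $x'$ be an independent copy of $x$. Let $x^X$ take the coordinates in $X$ from $x'$ and the others from $x$. The points $x^X$ and $x^Y$ agree outside $X\triangle Y$ and are independent on it, so
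$$
E\big[F(x^X)F(x^Y)\big]=(EF)^2+g\big(\overline{X\triangle Y}\big).\tag{2.2}
$$
The choice $X=\emptyset$, $Y=[d]$ gives $(EF)^2$. Each product has second moment at most one. A median of means therefore estimates any $g(A)$ within $\eta$, with failure probability $\beta$, from $O(\eta^{-2}\log(2/\beta))$ pairs $(x,x')$.

## 3. Partitioning by windowed merging

Set
$$
\theta=\frac{\varepsilon}{4k},\qquad K=\lceil 3r/\theta\rceil .
$$
In this section a *call* is an estimate of one value of $g$ with error at most $(\theta/k)^C$, for a large absolute constant $C$. This accuracy does not depend on $d$.

The algorithm maintains a partition $\Pi$ of $[d]$ into *blocks*, starting from singletons. For a family $\mathcal A\subseteq\Pi$, let
$$
N(\mathcal A)=g([d])-g\big(\overline{\cup\mathcal A}\big)-\sum_{B\in\mathcal A}g(B).
$$
This is the weight of the hyperedges that meet $\cup\mathcal A$ and are not contained in a single block. It is nondecreasing in $\mathcal A$. If $|\mathcal A|=r<|\Pi|$, it is the risk of the $k$-partition formed by these $r$ blocks and the remaining covariates.

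The first lemma shows that any $K$ blocks either give a solution or contain a family suitable for merging. The parameter $\lambda$ is a guess for the optimal risk.

**Lemma 3.1 (Window step).** *Given $\lambda\ge0$ and any $K$ blocks, $K^{O(k)}$ calls suffice to find among them either $r$ blocks with $N\le\lambda+3\theta$, or a family $\mathcal A$ of at least $3r$ blocks such that:*

*(a) $c(\cup\mathcal A_1,\cup\mathcal A_2)>\lambda$ for every split of $\mathcal A$ into two families of at least $r$ blocks each;*

*(b) $N(\mathcal A)-N(\mathcal A\setminus\mathcal Z)\le2\theta$ for every $\mathcal Z\subseteq\mathcal A$ with $|\mathcal Z|<r$.*

When $k=2$, property (a) prevents any union of blocks with cut value at most $\lambda$ from splitting $\mathcal A$. For larger $k$, a merge can join blocks that an optimal partition separates. Property (b) allows such blocks to be detached afterwards at small cost.

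Let $\mathcal L$ be the family of all blocks formed so far, including the singletons. Any two members are nested or disjoint, and $|\mathcal L|\le2d-1$.

**Definition 2 (Generated partition).** Let $\mathcal D\subseteq\mathcal L$ with $s=k-|\mathcal D|\ge1$, and let $U_1,\dots,U_s$ be unions of current blocks that partition $[d]$. The *detached groups* are
$$
D\setminus\cup\{D'\in\mathcal D:D'\subsetneq D\},\qquad D\in\mathcal D,
$$
and the *ordinary groups* are $U_j\setminus\cup\mathcal D$ for $j\le s$. If all $k$ groups are nonempty, they form the partition *generated* by $(\mathcal D;U_1,\dots,U_s)$.

**Lemma 3.2 (One hierarchy suffices).** *Suppose $\lambda\ge R_k^*+2r\theta$. After any sequence of merges of families satisfying the second outcome of Lemma 3.1, some generated partition has risk at most $\lambda$ and satisfies $f(U_j)\le\lambda$ for all $j$.*

Merging stops when at most $K$ blocks remain. The next lemma avoids a search over all $2^K$ unions of them.

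**Lemma 3.3 (Few blocks).** *If $|\Pi|\le K$, then $K^{O(k^2)}$ calls suffice to compute a family $\mathcal C$ of $K^{O(k)}$ unions of blocks and a list $\mathcal P$ of $K^{O(k^2)}$ $k$-partitions with the following property. For every union of blocks $U\notin\{\emptyset,[d]\}$, either $U\in\mathcal C$ or some member of $\mathcal P$ has risk at most $f(U)+k\theta$.*

**Algorithm 1: Windowed merging.**

For each $\lambda\in\{\theta,2\theta,\dots\}\cap[0,2]$:

1. Start with singleton blocks.
2. While there are more than $K$ blocks, apply Lemma 3.1 to any $K$ of them. In the first outcome, record the resulting $k$-partition and go to step 4. In the second, merge $\mathcal A$ into one block.
3. Compute $\mathcal C$ and $\mathcal P$ by Lemma 3.3. Record the members of $\mathcal P$, and every generated partition whose sets $U_j$ all lie in $\mathcal C\cup\{[d]\}$.
4. Estimate the risk of each recorded partition within $\theta$.

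Return the partition with the smallest estimated risk over all $\lambda$.

Step 3 can record on the order of $d^{k-1}$ partitions, but their risks can be estimated together. Each group of a generated partition is a symmetric difference of at most $k-1$ members of $\mathcal L$ and one set from a short list. By (2.2), those members can be divided between the two factors of a product. This gives the exponent $\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$.

## 4. Application: Symmetric submodular minimization from inexact values

### 4.1. Setting

Let $f:2^{[d]}\to[0,1]$, with $d\ge2$, now be any submodular function with $f(A)=f(\bar A)$. Write $f^*$ for its minimum over sets other than $\emptyset$ and $[d]$. An *$\eta$-oracle* returns a number within $\eta$ of $f(A)$, and an adversary may choose the errors. Normalized cut functions and mutual informations are examples, with uses in structure learning and clustering (Narasimhan and Bilmes, 2004; Narasimhan et al., 2005).

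Without symmetry, a constant error makes minimization intractable. Take the modular function $A\mapsto|A\triangle S|/d$ for a uniformly random $S$. The answer $1/2$ is valid for any fixed query except with probability $2e^{-2\eta^2d}$, so exponentially many queries are needed.

### 4.2. A linear number of queries

**Theorem 4.1 (Dimension-free noise tolerance).** *There is an absolute constant $c_0>0$ with the following property. Given $\varepsilon,\gamma\in(0,1/2)$ and an $\eta$-oracle with $\eta\le c_0\varepsilon^3$, a polynomial-time algorithm makes $d\cdot\mathrm{poly}(1/\varepsilon)\log(1/\gamma)$ queries. With probability at least $1-\gamma$, it returns $\hat S\notin\{\emptyset,[d]\}$ with $f(\hat S)\le f^*+\varepsilon$. Moreover, $\Omega(d)$ queries are necessary even when $\eta=0$.*

The theorem uses cut values alone, without access to $g$. It thus answers the approximate-oracle question of Bogdanov and Wang (2020) in their normalization, where the total weight is at most one.

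With this weaker oracle, a window can lead to a wrong merge. We show that any two misleading windows share at least two blocks. A random window among $m$ blocks is then misleading with probability $O(\varepsilon^{-2}m^{-2})$, which is summable over the run.

## 5. Conclusion

At fixed accuracy, learning the best additive $k$-partition under squared loss takes $\tilde\Theta(d^{\lfloor k/2\rfloor})$ evaluations, and minimizing a bounded symmetric submodular function takes $\Theta(d)$ inexact values. Both results rest on deciding each merge within a window whose size is independent of $d$. We have not optimized the powers of $1/\varepsilon$, and earlier bounds remain better when $\varepsilon$ is very small relative to $1/d$. The optimal joint dependence on $d$ and $\varepsilon$ is open.

## Appendix A: Proofs of Results

### A.1. Two auxiliary lemmas

The first lemma is standard. We use it only on ground sets whose size is independent of $d$.

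**Lemma A.1.** *Let $h:2^{[m]}\to[0,1]$ be submodular and let $\tau\in(0,1)$. From $\mathrm{poly}(m/\tau)$ values with error $\eta\le\tau/(8m)$, one can find $X$ with $h(X)\le\min h+\tau$. The same holds under constraints $S\subseteq X$ and $X\cap T=\emptyset$, for disjoint $S$ and $T$.*

*Proof.* The extension $\tilde h(z)=\int_0^1h(\{i:z_i\ge t\})\,dt$ is convex on $[0,1]^m$ and has the same minimum as $h$. The successive differences of $h$ along the chain obtained by sorting $z$ form a subgradient (Lovász, 1983).

The estimated subgradient has error at most $2\eta$ per coordinate and norm at most $2\sqrt m$. Projected gradient descent for $J$ steps has average regret at most $2m/\sqrt J$ against these vectors (Zinkevich, 2003). Some iterate therefore has $\tilde h\le\min h+2m/\sqrt J+2m\eta$, and some set in its chain satisfies the same bound. Returning the queried set with the smallest estimate loses at most $2\eta$ more. Take $J=\lceil16m^2/\tau^2\rceil$.

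Fixing elements preserves submodularity, which gives the constrained version. ∎

We call a set satisfying these constraints an *$(S,T)$-cut*. For the next lemma, consider any nonnegatively weighted hypergraph on $V$, with cut function $f$ and partition cost $R$. A nonempty $S\subseteq U$ *pins $U$ with margin $\tau$* if $f(Y)>f(U)+\tau$ whenever $S\subseteq Y\subsetneq U$.

**Lemma A.2.** *Let $\emptyset\ne U\subsetneq V$ and $\tau>0$. Either a set of at most $2r$ vertices pins $U$ with margin $\tau$, or there is a $k$-partition of cost at most $f(U)+r\tau$ with a group that strictly contains $V\setminus U$.*

*Proof.* The set $U$ pins itself. Take a minimal pinning set $S$, suppose $|S|>2r$, and choose distinct $u_1,\dots,u_{2r}\in S$. By minimality there are sets $Y_i$ with
$$
S\setminus\{u_i\}\subseteq Y_i\subsetneq U,\qquad f(Y_i)\le f(U)+\tau .
$$
Since $S$ pins $U$, we have $u_i\notin Y_i$. Define
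$$
M(v)=\{i:v\notin Y_i\},\qquad L_t=\{v:|M(v)|<t\},\qquad Z_i=\{v:M(v)=\{i\}\}.
$$
The sets $Z_i$ are disjoint subsets of $U$, and $u_i\in Z_i$. For $3\le t\le2r$ we have $S\subseteq L_t\subseteq U$, so $f(L_t)\ge f(U)$. Hence
$$
\sum_ew_e\kappa_e=\sum_{i=1}^{2r}f(Y_i)-\sum_{t=3}^{2r}f(L_t)\le2f(U)+2r\tau,\tag{A.1}
$$
where $\kappa_e$ is the number of sets $Y_i$ crossed by $e$ minus the number of sets $L_3,\dots,L_{2r}$ crossed by $e$.

Let $a$ and $b$ be the minimum and maximum of $|M(v)|$ over $v\in e$. The first of these two numbers is
$$
\nu_e=\Big|\bigcup_{v\in e}M(v)\Big|-\Big|\bigcap_{v\in e}M(v)\Big|\ge b-a .
$$
The second counts the integers $t\ge3$ with $a<t\le b$. Thus $\kappa_e\ge0$.

Suppose $e$ crosses some $Z_i$. Then $a\le1$, the second number is $\max(b-2,0)$, and $\nu_e\ge\max(1,b-1)$. So $\kappa_e\ge1$. If $e$ meets two of the $Z_i$, the intersection above is empty. In that case $\nu_e\ge\max(2,b)$ and $\kappa_e\ge2$.

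Choose $r$ of the $2r$ sets $Z_i$ uniformly at random as groups, and let the remaining vertices form the last group. A hyperedge is cut only if it crosses a chosen $Z_i$, which has probability at most $\kappa_e/2$. By (A.1), the expected cost is at most $f(U)+r\tau$. The last group contains $V\setminus U$ and the unchosen $Z_i$. ∎

### A.2. Proof of Lemma 3.1

Estimate $N$ within $\theta/2$ for every $r$ blocks in the window. If an estimate is at most $\lambda+5\theta/2$, return those blocks. Otherwise, by monotonicity, the function $\Phi=N-\lambda-\theta$ satisfies
$$
\theta\le\Phi(\mathcal A)\le1\quad\text{for every subfamily $\mathcal A$ of the window with }|\mathcal A|\ge r.\tag{A.2}
$$

Maintain disjoint subfamilies, called pieces, starting with the whole window. Discard any piece with fewer than $3r$ blocks. Take a remaining piece $\mathcal A$ and try two operations.

*Split.* For every pair of disjoint subfamilies of $r$ blocks, apply Lemma A.1 to $c$ on $\mathcal A$, with these subfamilies as terminals and $\tau=\theta/2$. Estimate the value of each resulting split within $\theta/4$. If an estimate is at most $\lambda+3\theta/4$, replace $\mathcal A$ by the two sides. The split then has $c\le\lambda+\theta$. If no estimate is this small, (a) holds.

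*Peel.* For every $\mathcal Z\subseteq\mathcal A$ with $0<|\mathcal Z|<r$, estimate $N(\mathcal A)-N(\mathcal A\setminus\mathcal Z)$ within $\theta/2$. If an estimate is at least $3\theta/2$, remove $\mathcal Z$. This lowers $\Phi$ by at least $\theta$. If no estimate is this large, (b) holds.

Return a piece as soon as neither operation applies to it. Each operation refines a partition of the window, so there are fewer than $K$ operations and $K^{O(k)}$ calls.

It remains to show that the pieces do not run out. Call $\mathcal A$ *rich* if
$$
|\mathcal A|\ge r\quad\text{and}\quad|\mathcal A|\ge3r\,\Phi(\mathcal A)/\theta .
$$
By (A.2), the whole window is rich, and a rich piece has at least $3r$ blocks and is never discarded. Peeling a rich piece removes fewer than $r$ blocks and lowers $3r\Phi/\theta$ by at least $3r$, so the piece stays rich. For a split,
$$
N(\mathcal A_1)+N(\mathcal A_2)=N(\mathcal A)+c(\cup\mathcal A_1,\cup\mathcal A_2)\le N(\mathcal A)+\lambda+\theta .
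$$
This says that $\Phi(\mathcal A_1)+\Phi(\mathcal A_2)\le\Phi(\mathcal A)$. Both sides have at least $r$ blocks and their sizes sum to $|\mathcal A|$, so one side of a rich piece is rich. A rich piece therefore exists at all times. ∎

### A.3. Proof of Lemma 3.2

We first note a property of any generated partition $P$:
$$
\text{a hyperedge meeting two of the sets }U_j\text{ is cut by }P.\tag{A.3}
$$
Indeed, each ordinary group lies in one $U_j$. Each detached group lies in one current block, and hence also in one $U_j$.

We prove by induction on the merges that some generated partition satisfies
$$
R(P)\le R_k^*+2\theta|\mathcal D|.\tag{A.4}
$$
Since $|\mathcal D|\le r$, this gives $R(P)\le\lambda$, and (A.3) then gives $f(U_j)\le\lambda$. Initially, take an optimal partition and $\mathcal D=\emptyset$.

Suppose that $\mathcal A$ is about to be merged. Label each of its blocks by the set $U_j$ that contains it. By (A.3) and (A.4), any split of $\mathcal A$ that keeps each label class together has $c\le\lambda$. By (a), one side of such a split has fewer than $r$ blocks.

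Some class has at least $r$ blocks. Otherwise, adding classes one at a time would produce a side with between $r$ and $2r-2$ blocks, and the other side would also have at least $r$ blocks because $|\mathcal A|\ge3r$. Number the labels so that this class lies in $U_1$. The family $\mathcal Z$ of all other blocks of $\mathcal A$ then has $|\mathcal Z|<r$.

While some $B\in\mathcal Z$ lies in a set $U_j$ with $j\ne1$, modify the generating data as follows. Write $B^\circ=B\setminus\cup\mathcal D$ and $G_i=U_i\setminus\cup\mathcal D$.

If $B^\circ$ is empty, move $B$ from $U_j$ to $U_1$. This leaves $P$ unchanged.

If $B^\circ$ is nonempty, add $B$ to $\mathcal D$ and replace $U_1,U_j$ by their union, again called $U_1$. Each earlier member of $\mathcal D$ is either strictly inside $B$ or disjoint from it. So the earlier detached groups are unchanged, and $G_1,G_j$ are replaced by the nonempty groups
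$$
B^\circ\quad\text{and}\quad G_1\cup(G_j\setminus B^\circ).
$$
The result is a generated $k$-partition in which $|\mathcal D|$ has grown by one.

A newly cut hyperedge lies in $G_j$ and meets both $B^\circ$ and $G_j\setminus B^\circ$. It therefore meets $\cup\mathcal Z$ and is not contained in a single block. It misses every block of $\mathcal A\setminus\mathcal Z$, since those lie in the old $U_1$. By (b), such hyperedges have total weight at most $2\theta$, so (A.4) is preserved.

When these modifications end, all blocks of $\mathcal A$ lie in $U_1$. The partition thus remains generated after the merge. ∎

### A.4. Proof of Lemma 3.3

Regard the $m\le K$ blocks as the vertices of a contracted hypergraph on $V$.

*The list $\mathcal P$.* If $m<k$, leave the list empty. Otherwise set $\tau=\theta/(2k^2m)$. For all disjoint $S,T\subseteq V$ with $1\le|S|\le2r$ and $|T|=r$, use Lemma A.1 to compute an $(S,T)$-cut $X$ within $\tau$ of the minimum. Make $X$ a group, and recursively list $(k-1)$-partitions of $V\setminus X$, keeping only the hyperedges inside $V\setminus X$. The recursion ends when one group remains.

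On a vertex set $V'$, the cut function in this recursion is $A\mapsto g(V')-g(A)-g(V'\setminus A)$, so it is available through calls. The list size and the number of calls are $K^{O(k^2)}$.

We claim that the list contains a partition within $\theta$ of the best $k$-partition of $V$. Write $\mathrm{opt}_k(V)$ for the cost of the latter. Let $P$ minimize
$$
R(P)-k\tau\max_j|P_j|,
$$
so that $R(P)\le\mathrm{opt}_k(V)+km\tau$. Fix a largest group of $P$, and let $U$ be any other group.

The second alternative of Lemma A.2 would give a partition of cost at most $f(U)+r\tau\le R(P)+r\tau$ with a strictly larger largest group. This contradicts the choice of $P$. Hence some $S$ with $|S|\le2r$ pins $U$ with margin $\tau$.

Let $T$ contain one vertex from each other group, and let $X$ be the computed cut. If $U\not\subseteq X$, submodularity gives
$$
f(X\cup U)\le f(X)+f(U)-f(X\cap U)<f(X)-\tau .
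$$
This is impossible because $X\cup U$ is an $(S,T)$-cut. Thus $U\subseteq X$. Also $f(X)\le f(U)+\tau$, since $U$ is an $(S,T)$-cut.

Removing $X$ from the other groups of $P$ leaves $k-1$ nonempty groups. The hyperedges inside $V\setminus X$ that they cut are cut by $P$ and do not meet $U$. Their weight is at most $R(P)-f(U)$. Therefore
$$
f(X)+\mathrm{opt}_{k-1}(V\setminus X)\le\mathrm{opt}_k(V)+(km+1)\tau .
$$
The total loss over the recursion is at most $k(km+1)\tau\le\theta$, which proves the claim.

*The family $\mathcal C$.* For all disjoint nonempty $S,T$ of size at most $2r$, include one $(S,T)$-cut within $\theta$ of the minimum.

Given $U$, apply Lemma A.2 with margin $\theta$ to $U$ and to $V\setminus U$. If its second alternative holds for either set, then $m\ge k$ and $\mathcal P$ contains a partition of risk at most $f(U)+r\theta+\theta$.

Otherwise there are sets $S$ and $T$ of size at most $2r$ that pin $U$ and $V\setminus U$. For any $(S,T)$-cut $X\ne U$, both $f(X\cap U)$ and $f(X\cup U)$ are at least $f(U)$, and one of them exceeds $f(U)+\theta$. Hence
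$$
f(X)\ge f(X\cap U)+f(X\cup U)-f(U)>f(U)+\theta .
$$
The cut computed for $(S,T)$ must then be $U$. ∎

### A.5. Proof of Theorem 2.1

*Accuracy.* Suppose all estimates have their stated accuracy. Since $R_k^*\le1$, the grid contains a value with
$$
R_k^*+2r\theta\le\lambda\le R_k^*+(2r+1)\theta .
$$
Consider this value. If step 2 stops early, it records a partition of risk at most $\lambda+3\theta$.

Otherwise take the generated partition from Lemma 3.2. If all its sets $U_j$ lie in $\mathcal C\cup\{[d]\}$, it is recorded and has risk at most $\lambda$. If not, Lemma 3.3 gives a member of $\mathcal P$ with risk at most $\lambda+k\theta$.

In each case a recorded partition has risk at most $\lambda+(k+1)\theta\le R_k^*+3k\theta$. The final selection loses at most $2\theta$, so $R(\hat P)\le R_k^*+4k\theta=R_k^*+\varepsilon$.

*Number of evaluations.* There are $O(1/\theta)$ values of $\lambda$. For each, step 2 makes at most $dK^{O(k)}$ calls. Lemma 3.3 and the risk estimates for $\mathcal P$, or for an early output, take $K^{O(k^2)}$ calls. We answer each call with fresh samples through (2.2). By a union bound, $(k/\varepsilon)^{O(1)}\log(d/\gamma)$ evaluations per call make all answers accurate with probability at least $1-\gamma/2$.

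It remains to estimate the risks of the generated partitions. Let $\mathcal X$ consist of all symmetric differences of at most $\lceil r/2\rceil$ members of $\mathcal L$, including $\emptyset$. Let
$$
\mathcal U=\{\emptyset,[d]\}\cup\{\bar U:U\in\mathcal C\}.
$$
Then $|\mathcal X|\le(2d)^{\lfloor k/2\rfloor}$ and $|\mathcal U|=K^{O(k)}$.

A detached group is the symmetric difference of some $D\in\mathcal D$ and the maximal members of $\mathcal D$ strictly inside $D$. An ordinary group is the symmetric difference of some $U_j$ and the maximal members of $\mathcal D$ inside $U_j$. In both cases at most $r$ members of $\mathcal L$ occur. Thus every group $G$ of a recorded generated partition satisfies
$$
\bar G=(U\triangle X)\triangle Y\quad\text{for some }U\in\mathcal U\text{ and }X,Y\in\mathcal X.
$$
The same is true of $G=\emptyset$ and $G=[d]$.

Draw a fresh pair $(x,x')$ and evaluate $F(x^{U\triangle X})$ for all $U\in\mathcal U$ and $X\in\mathcal X$. By (2.2), the product $F(x^{U\triangle X})F(x^Y)$ of two entries in this table is unbiased for $(EF)^2+g(G)$.

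There are at most $|\mathcal U||\mathcal X|^2$ such means for each $\lambda$. With $(k/\varepsilon)^{O(1)}\log(d/\gamma)$ independent tables per value of $\lambda$, medians of means estimate all of them within $\theta/(2k+2)$, with total failure probability at most $\gamma/2$. By (2.1), every recorded risk is then known within $\theta$. Adding the counts gives the stated number of evaluations.

*Running time.* For each $\lambda$ there are at most $(2d)^rK^{O(k^2)}$ recorded partitions. Each set operation or query point takes $O(d)$ time to form. This gives the stated time bound. ∎

### A.6. Proof of Theorem 2.2

Choose a uniformly random $Q\subseteq[d]$ with $|Q|=r$, and let $1_Q$ be its indicator vector. Give $F$ an independent random sign on each pair $\{x,x\oplus1_Q\}$. Let $P_Q$ be the partition formed by $\bar Q$ and the singletons of $Q$. Asymptotics are for fixed $k$ and $d\to\infty$.

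*The algorithm must find $Q$.* Let $H(A)=E_x[(E[F\mid x_A])^2]$. By (2.2), its expectation over the signs is the probability that resampling $\bar A$ changes $x$ by $0$ or by $1_Q$. Thus
$$
E_F[H(A)]=2^{-|\bar A|}\big(1+\mathbf 1\{Q\subseteq\bar A\}\big).\tag{A.5}
$$
Changing one of the $2^{d-1}$ signs changes $H(A)$ by at most $8\cdot2^{-d}$. By the bounded differences inequality, a deviation of $t$ has probability at most $2\exp(-t^22^d/16)$. Take $t=2^{-d/4}$ and a union bound over $A$. With probability $1-o(1)$, every $g(A)=H(A)-H(\emptyset)$ equals the right side of (A.5) up to a uniform $o(1)$.

In any $k$-partition, all groups except a largest one have size at most $d/2$ and contribute $o(1)$ to $\sum_jg(P_j)$. The largest group $A$ has $|\bar A|\ge r$. If $\bar A=Q$, the partition is $P_Q$ and $g(A)=2^{1-r}+o(1)$. Otherwise (A.5) gives $g(A)\le2^{-r}+o(1)$.

Every partition other than $P_Q$ therefore has excess risk at least $2^{-r}-o(1)>2^{-k}$. The algorithm must output $P_Q$ with probability at least $2/3-o(1)$.

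*Finding $Q$ requires many differences.* Let $\Delta(q)$ be the largest number of distinct vectors of weight $r$ that occur as $y\oplus z$ among $q$ points of the cube. Couple the run with a run on a fully random function, using the same internal randomness and the same sign for each new point. The runs agree until two queried points differ by $1_Q$. The second run is independent of $Q$, so
$$
\frac23-o(1)\le\frac{\Delta(q)+1}{\binom dr}.\tag{A.6}
$$

*Counting differences.* If $k$ is odd, the bound $\Delta(q)\le q^2$ gives $q\ge c_kd^{r/2}=c_kd^{\lfloor k/2\rfloor}$.

If $k=2$, choose one pair of points for each difference. These pairs form a forest, since a cycle in the cube uses each direction an even number of times. Hence $\Delta(q)\le q$, and $q\ge c_2d$.

Now let $r=2t+1$ with $t\ge1$. We may assume $q\le d^k$. We bound the number of pairs at distance at most $r$ in a set of $q$ points.

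Compress the set along coordinate $i$ as follows: on each line in direction $i$ that contains exactly one of the points, set that point's $i$th coordinate to zero. This does not reduce the number of pairs. Indeed, for two lines at distance less than $r$ all pairs count, and at distance more than $r$ none do. At distance exactly $r$, only pairs with equal $i$th coordinates count, and compression maximizes their number.

Repeat until nothing changes. Viewed as a family of subsets of $[d]$, the result is closed under taking subsets. Each member therefore has size at most $\ell=\log_2q$.

In a pair $(y,z)$ with $|y|\ge|z|$, the set $z$ arises from $y$ by deleting $a$ elements and adding $b\le a$ elements. Since $a+b\le2t+1$, we have $b\le t$. Consequently
$$
\Delta(q)\le q\sum_{b=0}^t\sum_{a=0}^{r-b}\ell^ad^b\le C_k\,q\,d^t(\log d)^{t+1}.
$$
Together with (A.6), this gives $q\ge c_k(d/\log d)^{t+1}$, and $t+1=k/2$. ∎

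### A.7. Proof of Corollary 2.1

For the upper bound, run Algorithm 1 with accuracy $\varepsilon/2$ and estimate the risk of its output within $\varepsilon/2$.

For the lower bound, the periodic function of Section A.6 has $R_k^*=1-2^{1-r}+o(1)$ with probability $1-o(1)$. For a fully random function, (A.5) holds without the indicator, and the same concentration gives $R_k^*=1-2^{-r}+o(1)$. An estimate within $2^{-k-1}$ thus distinguishes the two cases with advantage $1/3-o(1)$. The coupling bounds this advantage by $\Delta(q)/\binom dr$, and the bounds on $\Delta(q)$ apply as before. ∎

### A.8. Proof of Theorem 4.1

For disjoint sets define $I(A,B)=f(A)+f(B)-f(A\cup B)\in[0,2]$. By submodularity, $I$ is nondecreasing in each argument, and $A\mapsto I(A,U\setminus A)$ is submodular on subsets of $U$. In this proof set
$$
\theta=\varepsilon/4,\qquad K=\lceil1/\theta\rceil,\qquad m_0=4K^2 .
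$$

*The algorithm.* For each $\lambda\in\{0,\theta,2\theta,\dots\}\cap[0,2]$, start from singleton blocks. While there are more than $m_0$ blocks, draw a uniformly random window $\mathcal W$ of $K$ blocks and split it recursively.

For a piece with at least two blocks, apply Lemma A.1 to $I/2$ with each pair of blocks as terminals. As in Section A.2, this either finds a split into two nonempty sides with $I\le\lambda+\theta$, or certifies that every such split has $I>\lambda$.

If a piece is certified, merge it and draw a new window. If the window splits completely into single blocks, record these blocks and end the run. If the number of blocks becomes at most $m_0$, apply Lemma A.1 to $f$ with each pair of blocks as terminals and $\tau=\theta$, and record the results. At least two blocks always remain.

Repeat the whole procedure $O(\log(1/\gamma))$ times, and return the recorded set with the smallest oracle value. Each run uses at most $d$ windows, which gives the query bound. All uses of Lemma A.1 are valid when $\eta$ is a small constant multiple of $\theta/m_0$, and so when $\eta\le c_0\varepsilon^3$.

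*Accuracy.* Consider $\lambda\in[f^*,f^*+\theta]$. If a window splits completely, summing over its $K-1$ splits gives
$$
\sum_{B\in\mathcal W}f(B)\le f(\cup\mathcal W)+(K-1)(\lambda+\theta).
$$
Some recorded block then has value at most $1/K+\lambda+\theta\le f^*+3\theta$.

Fix a minimizer $S$. If no merge joins blocks from opposite sides of $S$ and the run reaches its last stage, it records a set of value at most $f^*+\theta$. The final selection loses at most $2\eta\le\theta$. It therefore suffices to show that a run makes such a merge with probability at most $1/4$.

*Misleading windows are rare.* Suppose $S$ is a union of some of the $m>m_0$ current blocks. Call a window *misleading* if it has blocks on both sides of $S$ and
$$
I\big((\cup\mathcal W)\cap S,\ (\cup\mathcal W)\setminus S\big)>f(S).
$$
By monotonicity of $I$, only a misleading window can contain a certified piece with blocks on both sides.

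For disjoint $B,B'\subseteq\bar S$, symmetry and submodularity give
$$
f(S\cup B)+f(S\cup B')=f(S\cup B)+f\big(\overline{S\cup B'}\big)\ge f(B)+f\big(\overline{B'}\big)=f(B)+f(B').
$$
Equivalently,
$$
I(S,B)+I(S,B')\le2f(S).\tag{A.7}
$$
By (A.7) and monotonicity, any two misleading windows share a block outside $S$. The same argument for $\bar S$ shows that they also share a block inside $S$.

Wilson (1984) proved that if any two members of a family of $K$-subsets of an $m$-set share at least $t$ elements, and $m\ge(t+1)(K-t+1)$, then the family has at most $\binom{m-t}{K-t}$ members. With $t=2$, a random window is misleading with probability at most $K(K-1)/(m(m-1))$.

The number of blocks decreases at each merge. The probability that a run ever merges across $S$ is therefore at most
$$
\sum_{m>m_0}\frac{K(K-1)}{m(m-1)}\le\frac{K^2}{m_0}=\frac14 .
$$

*Lower bound.* For each of the $2^{d-1}-1$ bipartitions $\{S,\bar S\}$, take the cut function of the two hyperedges $S$ and $\bar S$, each of weight $1/2$. It takes at most three values, and $S$ and $\bar S$ are its only nontrivial sets of value below $1/2$.

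A deterministic algorithm with $q$ exact queries has at most $3^q$ possible outputs on these instances, and each output solves one instance. Averaging over the internal randomness, success probability $1-\gamma>1/2$ requires $3^q\ge(2^{d-1}-1)/2$. Hence $q=\Omega(d)$. ∎
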